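\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\bel}[1]{[#1]}
\newcommand{\cbel}[1]{[#1]_{\mathrm{c}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\strict}{\vartriangleleft}
\newcommand{\weak}{\trianglelefteq}
\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\CRat}{\mathrm{C_{rat}}}

\begin{document}

\title{Coherent Change of Plausibility Orderings and the Levi Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Levi Identity reduces single-step revision to contraction. Whether iterated revision admits a similar reduction, and by means of which closure operator, has been a matter of debate. We settle both questions for a class of operators defined by ordinal analogues of the consistency requirements used in probabilistic updating. These `coherent' operators change a total preorder on any finite set of worlds so as to satisfy a consistent set of conditionals and negated conditionals. They obey five postulates: success, vacuity, cumulativity, invariance under coarsening and subset independence. We classify them completely. Each places every world as early as the input permits in a fixed `schedule', and the schedules form an explicit family of continuum many trees. On plain sentences, coherence leaves one contraction operator, severe withdrawal, and exactly three revision operators: natural revision, severe revision and an intermediate one. We then show that exactly one coherent operator makes revision by sets of conditionals reducible to contraction, and that its reduction proceeds by rational closure. It is also the only coherent operator that satisfies, for such sets, the non-reductive identity of Nayak {\em et al}. It violates the second Darwiche--Pearl postulate.
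\end{abstract}

\section{Introduction}

There is no agreed account of how an agent's conditional beliefs should change when she acquires or gives up a belief, and hence no agreed account of iterated belief change. Nor is it settled how the two operations are related. For a single step, the Levi Identity \cite{Levi77} says that to revise by $A$ is to contract by $\neg A$, add $A$ and close under consequence.

Chandler and Booth \cite{CB19} examined two ways of carrying this over to the iterated case. The first is reductive: one adds the input to the conditional beliefs held after contraction and takes the rational closure. The second, due to Nayak {\em et al} \cite{Nayak05}, asks that contracting first should make no difference to the outcome. Their study concentrates on natural, restrained and lexicographic revision, which they characterise with the help of conditions from social choice (see also \cite{CB23}). They ask whether other closure operators could replace rational closure. They also argue that a counting argument of Konieczny and Pino P\'erez \cite{KPP17} does not, by itself, decide whether iterated revision is reducible to iterated contraction.

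In these discussions, revision and contraction each receive their own postulates at the outset. Here we treat both as cases of one problem, that of adjusting a plausibility ordering to meet a constraint. For the corresponding problem in probability, Shore and Johnson \cite{SJ80} argued that a few consistency requirements lead to the minimisation of relative entropy, and Csisz\'ar \cite{Csiszar91} classified the rules that satisfy related requirements. We carry out such a classification for total preorders on finite sets, with conditionals and their negations as constraints. None of the usual postulates for iterated change is assumed, and neither is any link between revision and contraction.

Revision of an ordering by a single conditional has been studied in \cite{BG93,CB20,KI99,Lib23}. Hansson's descriptor revision \cite{Hansson14} treats revision and contraction alike as responses to success conditions, and Sauerwald {\em et al} \cite{Sauerwald20} apply it to ranking functions with the same inputs as ours. Kern-Isberner, Sezgin and Beierle \cite{KSB23} bring a version of Shore and Johnson's subset independence into iterated revision. To our knowledge, these works and their successors do not determine all the ordinal rules that meet requirements of this kind.

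After fixing notation in Section \ref{s:prelim}, we define the coherent operators in Section \ref{s:coherent} and classify them (Theorem \ref{t:main}). There are continuum many, but on plain sentences they yield only one contraction operator and three revision operators (Theorem \ref{t:sentences}). Section \ref{s:levi} states the two iterated Levi Identities for sets of conditionals and exhibits a coherent operator that satisfies both (Theorem \ref{t:levi}). Section \ref{s:reduce} shows that no other coherent operator allows revision by such sets to be reduced to contraction (Theorem \ref{t:reduce}). Section \ref{s:concl} notes the limits of these results and some open questions.

All proofs are given in the appendix.

\section{Preliminaries}\label{s:prelim}

Let $W$ be a finite non-empty set of worlds. We identify a sentence with the set of worlds at which it holds, and we allow $W$ to have any finite size. A {\em state} $\Psi$ is a total preorder $\preccurlyeq_\Psi$ on $W$, in which lower worlds are more plausible. We often list its levels as $\langle L_1,\dots,L_m\rangle$, ignoring empty entries. The {\em flat} state has one level. The {\em belief set} $\bel{\Psi}$ contains the sentences true throughout $L_1$. The {\em conditional belief set} $\cbel{\Psi}$ contains the conditionals $A\Rightarrow B$ with $\min(\preccurlyeq_\Psi,A)\subseteq B$, and it determines $\Psi$.

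\subsection{Conditionals as inputs}

For a map $f$ from $W$ into a linear order and a non-empty $X\subseteq W$, write $f(X)=\min_{x\in X}f(x)$. The map {\em induces} the state in which $x\preccurlyeq y$ iff $f(x)\leq f(y)$. For non-empty $X,Y\subseteq W$, we say that $f$, and the state it induces, satisfy the {\em comparison}
\[
X\strict Y \ \text{ iff }\ f(X)<f(Y),\qquad\qquad X\weak Y \ \text{ iff }\ f(X)\leq f(Y).
\]
Thus $X\strict Y$ is the conditional $X\vee Y\Rightarrow\neg Y$, and $X\weak Y$ is the negation of $Y\strict X$. Conversely, a conditional $A\Rightarrow B$ that holds in some states and fails in others is equivalent to $A\wedge B\strict A\wedge\neg B$. We move freely between the two notations and omit braces around singletons.

An {\em input} is a set $\Delta$ of comparisons that is {\em consistent}, in the sense that some state on $W$ (a {\em model} of $\Delta$) satisfies all its members. Entailment and equivalence refer to these models. An input is {\em positive} if it uses only $\strict$ and {\em negative} if it uses only $\weak$. A positive input lists conditionals to be accepted, and a negative one lists conditionals to be given up.

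For a positive input $\Delta$ and a non-empty $Z\subseteq W$, let
\[
\Tol_\Delta(Z)=\{y\in Z: \text{there is no } X\strict Y \text{ in }\Delta\text{ with } y\in Y \text{ and } X\subseteq Z\}.
\]
In every model of $\Delta$, the minimal members of $Z$ lie in $\Tol_\Delta(Z)$. Start with $Z=W$, and repeatedly remove $\Tol_\Delta(Z)$ from $Z$ to form the next level. The conditional belief set of the resulting state is the {\em rational closure} $\CRat(\Delta)$ \cite{GP90,LM92,Pearl90}. This description is all that we shall use.

\subsection{Iterated change by sentences}

Write $\Psi\ast A$ for revision and $\Psi\div A$ for contraction. The AGM postulates for revision \cite{AGM85} hold, for consistent inputs, when the lowest level of $\Psi\ast A$ is $\min(\preccurlyeq_\Psi,A)$. Darwiche and Pearl \cite{DP97} add:
\begin{description}
\item[(C1)] $\Psi\ast A$ and $\Psi$ agree on $A$.
\item[(C2)] $\Psi\ast A$ and $\Psi$ agree on $\neg A$.
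\item[(C3)] If $x\in A$, $y\notin A$ and $x\prec_\Psi y$, then $x\prec_{\Psi\ast A}y$.
\item[(C4)] If $x\in A$, $y\notin A$ and $x\preccurlyeq_\Psi y$, then $x\preccurlyeq_{\Psi\ast A}y$.
\end{description}
{\em Natural revision} \cite{Boutilier96} makes $\min(\preccurlyeq_\Psi,A)$ the lowest level and preserves the order of all other worlds. The two iterated Levi Identities considered in \cite{CB19} can be written as follows:
\begin{description}
\item[(iLIRC)] $\cbel{\Psi\ast A}=\CRat(\cbel{\Psi\div\neg A}\cup\{\top\Rightarrow A\})$.
\item[(NLI)] $\Psi\ast A=(\Psi\div\neg A)\ast A$.
\end{description}

\section{Coherent change operators}\label{s:coherent}

A {\em change operator} $\circ$ assigns a state $\Psi\circ\Delta$ on $W$ to every finite non-empty $W$, state $\Psi$ on $W$ and input $\Delta$ over $W$. A {\em positive} change operator is defined on positive inputs only, and the postulates below are then restricted to such inputs.

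\subsection{Five postulates}

\begin{definition}
A change operator is {\em coherent} iff it satisfies {\rm (Succ)}, {\rm (Vac)}, {\rm (Cum)}, {\rm (Inv)} and {\rm (Sub)}.
\end{definition}

\noindent The first three postulates are success, vacuity and cumulativity:
\begin{description}
\item[(Succ)] $\Psi\circ\Delta$ satisfies $\Delta$.
\item[(Vac)] $\Psi\circ\varnothing=\Psi$.
\item[(Cum)] If $\Psi\circ\Delta$ satisfies $\Gamma$, then $\Psi\circ(\Delta\cup\Gamma)=\Psi\circ\Delta$.
\end{description}
All three hold whenever $\Psi\circ\Delta$ is the unique model of $\Delta$ nearest to $\Psi$, for any notion of nearness on which each state is nearest to itself. (Cum) is a known property of rational closure \cite{LM92} and has a counterpart in \cite{Hansson14}. Together with (Succ), it ensures that equivalent inputs have the same effect.

The fourth postulate says that distinctions not drawn by the input can be ignored either before or after the change. Let $h:W'\to W$ be onto. For a state $\Psi'$ on $W'$, let $h\Psi'$ order the members of $W$ by their most plausible preimages. For an input $\Delta$ over $W$, obtain $h^{-1}\Delta$ by replacing each set with its preimage.
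\begin{description}
\item[(Inv)] $h(\Psi'\circ h^{-1}\Delta)=(h\Psi')\circ\Delta$.
\end{description}
For bijections, this is the analogue of Shore and Johnson's invariance axiom. The general form is stronger, and is akin to representation independence in nonmonotonic logic \cite{Jaeger96}.

The last postulate is subset independence. It says that information conditional on one case does not affect what is believed conditionally on an incompatible case.
\begin{description}
\item[(Sub)] If $U$ and $V$ partition $W$, $\Delta$ is an input over $U$ and $\Gamma$ is an input over $V$, then $(\Psi\circ(\Delta\cup\Gamma))|_U=(\Psi|_U)\circ\Delta$.
\end{description}

\subsection{Schedules}

We now construct coherent operators. Represent the prior state by a map $\kappa:W\to\Q$, and call $\kappa(w)$ the {\em rank} of $w$. The idea is to fix a queue of slots, each open to the worlds whose rank lies below some threshold. Every world takes the earliest open slot that the input allows.

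A {\em cut} is a set $\overline{q}=\{r\in\Q:r\leq q\}$ or $\mathring{q}=\{r\in\Q:r<q\}$, with {\em endpoint} $q\in\Q$.

\begin{definition}\label{d:schedule}
A {\em schedule} is a set $\Sch$ of finite non-empty sequences of cuts, called {\em slots}, which is closed under non-empty prefixes and under the order automorphisms of $\Q$, and which meets two conditions.
\begin{itemize}
\item[(i)] The slots of length one are the $\langle\overline{q}\rangle$, for $q\in\Q$.
\item[(ii)] Let $\sigma$ be a slot whose last cut has endpoint $\ell$. Then $\sigma\overline{\ell}$ is a slot iff that last cut is $\overline{\ell}$. The remaining slots that extend $\sigma$ by one cut are given by one of three {\em modes}:
\[
\mathrm{N}:\ \text{all }\sigma\overline{q}\text{ with }q<\ell;\qquad \mathrm{M}:\ \sigma\mathring{\ell}\text{ alone};\qquad \mathrm{S}:\ \text{none}.
\]
\end{itemize}
\end{definition}

\noindent A schedule is thus a tree, and the cuts weakly decrease along each branch. Working outwards from the root, one may choose the modes freely, provided that slots related by an automorphism get the same mode. In particular, all slots of length one share a mode, the {\em initial mode}.

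Slots are ordered lexicographically: $\sigma<\tau$ iff $\sigma$ is a proper prefix of $\tau$ or has the smaller cut at the first place where they differ. A slot {\em admits} $q$ iff $q$ belongs to its last cut. A {\em problem} is a triple $(W,\kappa,\Delta)$ with $\Delta$ an input over $W$. A {\em solution} is a map $f:W\to\Sch$ that satisfies $\Delta$ and is such that $f(w)$ admits $\kappa(w)$ for every $w$.

\begin{proposition}\label{p:least}
In any schedule, every problem has a pointwise least solution. The state induced by this solution depends on $\kappa$ only through the state $\Psi$ that $\kappa$ induces.
\end{proposition}

\noindent We denote the state induced by the least solution by $\Psi\circ_\Sch\Delta$.

\begin{example}\label{e:modes}
Let $x,y,z,a$ have ranks $0,1,2,2$, and let the input be $a\strict\{x,y,z\}$. Then $a$ takes $\langle\overline2\rangle$ and $z$ takes $\langle\overline2,\overline2\rangle$. If the initial mode is N, then $x$ and $y$ take $\langle\overline2,\overline0\rangle$ and $\langle\overline2,\overline1\rangle$. If it is M, both take $\langle\overline2,\mathring2\rangle$. If it is S, both join $z$. The three results are
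\[
a\prec x\prec y\prec z,\qquad a\prec x\sim y\prec z,\qquad a\prec x\sim y\sim z.
\]
\end{example}

\noindent The postulates mention neither slots nor least solutions. Our main result is that they nevertheless force this construction:

\begin{theorem}\label{t:main}
The map $\Sch\mapsto\circ_\Sch$ is a bijection from the schedules onto the coherent change operators. Restricted to positive inputs, it is also a bijection onto the coherent positive change operators.
\end{theorem}

\noindent The proof uses (Sub) to put the worlds of all problems on one scale. A symmetry argument based on (Cum) and (Inv) shows that every outcome is a least solution on that scale. The symmetries of $\Q$ then determine what the scale can look like.

\begin{corollary}\label{c:main}
\begin{itemize}
\item[(a)] There are exactly $2^{\aleph_0}$ coherent change operators.
\item[(b)] Every coherent positive operator has exactly one coherent extension to all inputs.
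\item[(c)] For every coherent operator there is an integer-valued function $d$ such that $\Psi\circ\Delta$ is always the unique model $\Phi$ of $\Delta$ that minimises $d(\Psi,\Phi)$.
\end{itemize}
\end{corollary}

\noindent The simplest schedule has mode S throughout. Its slots are the constant sequences $\langle\overline q,\dots,\overline q\rangle$, which we write as pairs $(q,j)$, where $j\geq1$ is the length. We call the resulting operator the {\em severe operator}. It amounts to the minimum specificity principle of possibility theory \cite{BDP92}, applied with the prior ranks as lower bounds and with infinitesimal steps available above each rank. Least rankings for positive and negative conditionals, in the absence of a prior, go back to Booth and Paris \cite{BP98}.

\subsection{Revision and contraction}

The differences between coherent operators disappear when conditionals are only being given up.

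\begin{proposition}\label{p:negative}
Let $\circ$ be coherent, let $\Delta$ be a negative input and let $\kappa$ induce $\Psi$. There is a pointwise least $g:W\to\Q$ that satisfies $\Delta$ and has $g\geq\kappa$, and this $g$ induces $\Psi\circ\Delta$.
\end{proposition}

\noindent For a single comparison $X\weak Y$, this raises each $y\in Y$ to rank $\max(\kappa(y),\kappa(X))$, which is the operation underlying Ferm\'e and Rott's revision by comparison \cite{FR04}. As in that operation, giving up one conditional can lead to the acceptance of others.

For a contingent sentence $A$, define
\[
\Psi\ast A=\Psi\circ\{A\strict\neg A\},\qquad\qquad \Psi\div\neg A=\Psi\circ\{A\weak\neg A\}.
\]
The first input requires only that $A$ be believed, and the second only that $\neg A$ not be believed. For tautologous $A$ we use the empty input.

\begin{theorem}\label{t:sentences}
Let $\circ$ be coherent, let $A$ be contingent and let $\Psi=\langle L_1,\dots,L_m\rangle$. Let $L_i$ be the first level that meets $A$, and put $B=L_1\cup\dots\cup L_{i-1}$. Then
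\[
\Psi\div\neg A=\langle B\cup L_i,\ L_{i+1},\dots,L_m\rangle,
\]
and, according to the initial mode of the schedule of $\circ$, the state $\Psi\ast A$ is
\[
\begin{array}{ll}
\mathrm{N}:\quad&\langle L_i\cap A,\ L_1,\dots,L_{i-1},\ L_i\setminus A,\ L_{i+1},\dots,L_m\rangle,\\[2pt]
\mathrm{M}:&\langle L_i\cap A,\ B,\ L_i\setminus A,\ L_{i+1},\dots,L_m\rangle,\\[2pt]
\mathrm{S}:&\langle L_i\cap A,\ B\cup(L_i\setminus A),\ L_{i+1},\dots,L_m\rangle.
\end{array}
\]
In every mode, $\ast$ satisfies the AGM revision postulates, {\rm (C1)}, {\rm (C3)} and {\rm (C4)}. It satisfies {\rm (C2)} iff the mode is {\rm N}. Each of {\rm (iLIRC)} and {\rm (NLI)} holds iff the mode is {\rm S}.
\end{theorem}

\noindent The contraction is the {\em severe withdrawal} of Rott and Pagnucco \cite{RP99}, which Levi advocates under the name of mild contraction \cite{Levi04}. It violates the AGM postulate of Recovery. Mode N gives natural revision. Mode S gives severe withdrawal followed by natural revision, which we call {\em severe revision} (cf.\ \cite{Rott09}). We have not met the operator of mode M elsewhere.

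Restrained and lexicographic revision do not appear. They do more than meet the constraint that $A$ be believed. Lexicographic revision, which puts all $A$-worlds below all others and otherwise preserves the order, is recovered in initial mode N from the stronger input $\{x\strict y:x\in A,\ y\notin A\}$.

Theorem \ref{t:sentences} also explains why we have no analogue of Shore and Johnson's remaining axiom, system independence. Starting from the flat state on two atoms, the input $\{\top\Rightarrow p,\top\Rightarrow q\}$ acts as revision by $p\wedge q$ and leaves the other three worlds tied. So no coherent operator then accepts $\neg p\Rightarrow q$. This behaviour is familiar from rational closure \cite{Lehmann95}.

\section{The Levi Identity for conditional inputs}\label{s:levi}

\subsection{The contraction step}

The contraction in the Levi Identity removes whatever contradicts the input. For a positive input $\Delta$, let $\Delta^-$ accordingly be the set of all comparisons $X\weak Y$ that $\Delta$ entails. These are the negations of the conditionals that are inconsistent with $\Delta$. Put
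\[
\Psi\div\neg\Delta=\Psi\circ\Delta^-.
\]
Although $\Delta^-$ excludes conditionals one at a time, it removes all joint conflicts too:

\begin{proposition}\label{p:room}
For a positive input $\Delta$, a state $\Phi$ satisfies $\Delta^-$ iff $\cbel{\Phi}\cup\Delta$ is consistent.
\end{proposition}

\noindent When $\Delta=\{\top\Rightarrow A\}$, this condition says that the lowest level of $\Phi$ meets $A$. So for a coherent operator $\Psi\div\neg\Delta$ is then $\Psi\div\neg A$.

\subsection{The two identities}

We can now state the proposals of \cite{CB19} and \cite{Nayak05} for all states $\Psi$ and positive inputs $\Delta$:
\begin{description}
\item[(iLIRC$^+$)] $\cbel{\Psi\circ\Delta}=\CRat(\cbel{\Psi\div\neg\Delta}\cup\Delta)$.
\item[(NLI$^+$)] $\Psi\circ\Delta=(\Psi\div\neg\Delta)\circ\Delta$.
\end{description}

\begin{theorem}\label{t:levi}
The severe operator satisfies {\rm (iLIRC$^+$)} and {\rm (NLI$^+$)}.
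\end{theorem}

\noindent Chandler and Booth connect rational closure with natural revision, for a sentence \cite[Theorem 4]{CB19} or a single conditional \cite[Proposition 11]{CB20} that is compatible with the current state. For such a sentence, the set $B$ in Theorem \ref{t:sentences} is empty, so the three modes agree with their result.

\section{When is revision reducible to contraction?}\label{s:reduce}

One might hope to accommodate the other coherent operators by changing the closure operator, or by choosing a different contraction step. The following definition allows both changes.

\begin{definition}\label{d:reducible}
A change operator is {\em reducible} iff one can assign to every state $\Psi$ and positive input $\Delta$ a state $\Psi_\Delta$ in such a way that:
\begin{itemize}
\item[(i)] $\Psi_\Delta$ results from $\Psi$ by a finite sequence of negative inputs;
\item[(ii)] $\cbel{\Psi_\Delta}\cup\Delta$ is consistent;
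\item[(iii)] if $\Psi_\Delta=\Phi_\Delta$, then $\Psi\circ\Delta=\Phi\circ\Delta$.
\end{itemize}
\end{definition}

\noindent The sequence in (i) may depend on both $\Psi$ and $\Delta$. Condition (iii) puts no restriction on how the outcome is computed from $\Psi_\Delta$ and $\Delta$.

\begin{theorem}\label{t:reduce}
For a coherent change operator $\circ$, the following are equivalent:
\begin{itemize}
\item[(a)] $\circ$ is reducible;
\item[(b)] $\circ$ satisfies {\rm (NLI$^+$)};
\item[(c)] there is a map $\mathrm{C}$ on sets of conditionals such that $\cbel{\Psi\circ\Delta}=\mathrm{C}(\cbel{\Psi\div\neg\Delta}\cup\Delta)$ for all states $\Psi$ and positive inputs $\Delta$;
\item[(d)] $\circ$ satisfies {\rm (iLIRC$^+$)};
\item[(e)] $\circ$ is the severe operator.
\end{itemize}
\end{theorem}

\noindent Given coherence, then, the reductive and non-reductive proposals are equivalent, and rational closure has no substitute. Indeed, if $\cbel{\Phi}\cup\Delta$ is consistent, then $\Phi\div\neg\Delta=\Phi$. So any map $\mathrm{C}$ as in (c) agrees with $\CRat$ on every consistent set of that form.

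The theorem also bears on the counting argument of \cite{KPP17}. Among coherent operators the disparity in numbers is extreme: there are continuum many ways of revising and, by Proposition \ref{p:negative}, only one way of contracting. Yet a reduction exists, and requiring one picks out a single way of revising. What stands in its way is (C2). By Theorem \ref{t:sentences}, no coherent operator satisfies (C2) together with either iterated Levi Identity, even for plain sentences.

\section{Conclusions and further work}\label{s:concl}

We have determined all the operators on finite total preorders that satisfy five general postulates for conditional inputs. The AGM revision postulates, three of the four Darwiche--Pearl postulates and severe withdrawal all follow from these five. Adding reducibility to contraction leaves one operator, whose revisions are given by rational closure.

Two assumptions limit the scope of these conclusions. First, (Cum) treats an input as a constraint on the outcome and nothing more, and the resulting contraction lacks Recovery. We have therefore not addressed the question about closure operators under the assumption, made in \cite{CB19}, that contraction satisfies all the AGM postulates. It would be useful to know which weakenings of (Cum) admit such contraction and still allow a classification. Second, we have identified states with total preorders, an identification criticised in \cite{BC17}. The corresponding classification for richer states remains open, as does the one for operators that may return several equally good posterior states.

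\section*{Appendix}

We repeatedly use the fact that, if two maps $f,g$ into one linear order satisfy a comparison, then so does their pointwise minimum. This holds because the value of that minimum on $X$ is $\min(f(X),g(X))$. Closure under minima and invariance under the automorphisms of $\Q$ are standard tools in the study of order constraints \cite{BK10}.

\subsection*{Proof of Proposition \ref{p:least}}

Let $T$ be a linear order in which each element $\tau$ carries a non-empty downward closed set $D(\tau)\subseteq\Q$. Say that $\tau$ {\em admits} the members of $D(\tau)$, and define solutions in $T$ as before. Adjoin a least element $\bot$, with $D(\bot)=\Q$, which is not a permitted value of solutions. Call $T$ a {\em timeline} if, for all $q\in\Q$ and $\tau\in T\cup\{\bot\}$, there is a least element $n_q(\tau)>\tau$ that admits $q$.

\begin{lemma}\label{l:timeline}
In a timeline every problem has a least solution. Each value of that solution is obtained from $\bot$ by finitely many applications of the maps $n_q$.
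\end{lemma}

\noindent For a state $\Phi=\langle L_1,\dots,L_m\rangle$, let $q_j$ be the greatest rank in $L_j$. Put $\tau_0=\bot$ and $\tau_j=n_{q_j}(\tau_{j-1})$, and let $f_\Phi$ take the value $\tau_j$ on $L_j$. Then $f_\Phi$ induces $\Phi$, and it is a solution if $\Phi$ is a model of $\Delta$. By induction on $j$, every solution that induces $\Phi$ is at least $\tau_j$ on $L_j$.

The pointwise minimum $f$ of the $f_\Phi$, over the finitely many models $\Phi$ of $\Delta$, is therefore a solution and lies below every solution. If $f$ induces $\Phi$, then $f_\Phi\leq f\leq f_\Phi$. This proves Lemma \ref{l:timeline}.

\begin{lemma}\label{l:next}
Every schedule is a timeline, with $D(\sigma)$ the last cut of $\sigma$.
\end{lemma}

\noindent Identify $\bot$ with the empty sequence, and argue by induction on length. Since cuts decrease along a slot, every non-empty prefix of a slot that admits $q$ also admits $q$. Hence $n_q(\bot)=\langle\overline q\rangle$. Now let $\sigma=\rho c$, where the cut $c$ has endpoint $\ell$.
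\begin{itemize}
\item[(1)] Suppose $q\notin c$. No slot in the interval $(\rho,\sigma]$ admits $q$, so $n_q(\sigma)=n_q(\rho)$.
\item[(2)] Suppose $q\in c$, and either $c=\overline\ell$ or the mode of $\sigma$ is not S. Then $\sigma$ has a first child that admits $q$, and this child is $n_q(\sigma)$. It is $\sigma\overline q$ if $q<\ell$ and the mode is N, it is $\sigma\mathring\ell$ if $q<\ell$ and the mode is M, and it is $\sigma\overline\ell$ otherwise.
\item[(3)] Suppose $q\in c=\mathring\ell$ and the mode is S. Then $\sigma=\alpha\mathring\ell\cdots\mathring\ell$, where $\alpha$ ends in $\overline\ell$ and has mode M. The slots strictly between $\alpha$ and $\sigma$ have one child each, and $\sigma$ has none. So $\alpha\overline\ell$ immediately follows $\sigma$, and it is $n_q(\sigma)$.
\end{itemize}
This proves Lemma \ref{l:next}, and with it the existence of least solutions. Two maps $\kappa$ that induce the same state differ by an automorphism of $\Q$. That automorphism acts on $\Sch$ as an order automorphism and carries the solutions of one problem onto those of the other. So the two least solutions induce the same state. \qed

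\subsection*{Proof of Theorem \ref{t:main}}

We show that schedules give coherent operators, that every coherent operator comes from a schedule, and that this schedule is unique.

\begin{lemma}\label{l:sound}
For every schedule $\Sch$, the operator $\circ_\Sch$ is coherent.
\end{lemma}

\noindent (Succ) is immediate. For (Vac), the least solution for the empty input is $w\mapsto\langle\overline{\kappa(w)}\rangle$. For (Cum), a least solution for $\Delta$ that satisfies $\Gamma$ is also least for $\Delta\cup\Gamma$. For (Sub), the solutions on $W$ are exactly the unions of a solution on $U$ and a solution on $V$.

For (Inv), let $\kappa'$ induce $\Psi'$, so that $\kappa(w)=\kappa'(h^{-1}w)$ induces $h\Psi'$. If $f'$ solves $(W',\kappa',h^{-1}\Delta)$, then $w\mapsto f'(h^{-1}w)$ solves $(W,\kappa,\Delta)$, because cuts are downward closed. Every solution $f$ of the latter problem arises in this way. To see this, let $f'(v)=f(hv)$ if that slot admits $\kappa'(v)$, and $f'(v)=n_{\kappa'(v)}(f(hv))$ otherwise. The first case applies to a member of least rank in each fibre, so $f'(h^{-1}w)=f(w)$ and $f'$ is a solution. We thus have a monotone map from one set of solutions onto the other, and it sends the least to the least. This proves Lemma \ref{l:sound}.

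\medskip
For the converse, fix a coherent operator. If it is a positive operator, read `problem' as `problem with positive input' from here on. All the constructions below preserve positivity. The {\em posterior} of $(W,\kappa,\Delta)$ is $\Psi\circ\Delta$, where $\kappa$ induces $\Psi$. We need two observations.
\begin{description}
\item[Strengthening.] If $\Gamma$ entails $\Delta$ and $\Psi\circ\Delta$ satisfies $\Gamma$, then $\Psi\circ\Gamma=\Psi\circ\Delta$. Indeed, both equal $\Psi\circ(\Gamma\cup\Delta)$, by (Succ) and (Cum).
\item[Symmetry.] If an involution $\pi$ of $W$ preserves $\kappa$ and $\Delta$, then the posterior ties each $x$ with $\pi x$. Indeed, (Inv) shows that $\pi$ preserves the posterior, so $x\preccurlyeq\pi x$ iff $\pi x\preccurlyeq x$.
\end{description}

The {\em sum} $I+J$ of two problems consists of disjoint copies of their worlds, with the same ranks, and the union of their inputs. For worlds $x$ of $I$ and $y$ of $J$, put $(I,x)\sqsubseteq(J,y)$ iff $x\preccurlyeq y$ in the posterior of $I+J$. By (Sub), and (Inv) for bijections, the posterior of any finite sum compares worlds from different summands according to $\sqsubseteq$. Considering sums of three problems, we see that $\sqsubseteq$ is a total preorder.

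Let $T$ be the linear order of its equivalence classes, which we call {\em times}, and let $t_I(x)$ be the class of $(I,x)$. Let $D(\tau)$ be the set of $q\in\Q$ such that, in some problem, some world of rank at least $q$ has time $\tau$.

\begin{lemma}\label{l:times}
\begin{itemize}
\item[(a)] The posterior of a finite sum orders the worlds by the times they have in their own summands. In particular, $t_I$ induces the posterior of $I$ and is a solution of $I$ in $T$.
\item[(b)] Let $I=(W,\kappa,\Delta)$ and $I'=(W',\kappa',h^{-1}\Delta)$, where $h:W'\to W$ is onto and $\kappa(w)=\kappa'(h^{-1}w)$. Then $t_I(w)=t_{I'}(h^{-1}w)$.
\end{itemize}
\end{lemma}

\noindent For (a), it remains to consider two worlds $x,y$ of the same summand $I$. By (Sub), they are compared as in the first summand of $I+I$. By Symmetry, $y$ is tied there with its copy in the second summand. So they are compared as $(I,x)$ and $(I,y)$ are.

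For (b), apply (Inv) to the map from $I'+I$ to $I+I$ that is $h$ on the first summand and the identity on the second. In $I+I$ the two copies of $w$ are tied. Hence in $I'+I$ the best members of $h^{-1}w$ are tied with the world $w$ of the second summand. This proves Lemma \ref{l:times}.

The next lemma is the central step.

\begin{lemma}\label{l:least}
For every problem $I=(W,\kappa,\Delta)$, the map $t_I$ is the least solution of $I$ in $T$.
\end{lemma}

\noindent A comparison with right-hand side $Y$ is equivalent to the set of corresponding comparisons with right-hand sides $y\in Y$. Equivalent inputs yield the same times. So we may take right-hand sides to be single worlds whenever convenient. Below, $R$ stands for either $\strict$ or $\weak$.

Let $f$ be a solution of $I$. For each $w\in W$, choose a problem $J_w$ with a world $u_w$ whose time is $f(w)$ and whose rank is at least $\kappa(w)$.

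\smallskip\noindent
{\bf Case 1: each $u_w$ has rank exactly $\kappa(w)$.} Suppose that $f(w)<t_I(w)$ for some $w$. Let $\tau$ be the least value of $f$ at such a world, and let $F=\{w:f(w)=\tau<t_I(w)\}$. By the choice of $\tau$, for all $x\in W$:
\[
f(x)<\tau\ \text{ implies }\ t_I(x)<\tau;\qquad f(x)\leq\tau\ \text{ implies }\ t_I(x)\leq\tau\text{ or }x\in F.\tag{$\dagger$}
\]

Let $K$ be the sum of $I$ and the $J_w$ for $w\in F$, and let $\Theta$ be its input. For each $w\in F$, add a duplicate $w'$ of $w$ and a duplicate $w''$ of $u_w$, both of rank $\kappa(w)$. Let $h$ send duplicates to their originals and fix the originals. Let $\Pi$ be the posterior of the enlarged problem, with input $h^{-1}\Theta$. By Symmetry, $\Pi$ ties each duplicate with its original. By (Inv) and Lemma \ref{l:times}(a), $\Pi$ therefore orders all worlds by the times of their originals. In particular, it places $w''$ at $\tau$ and $w'$ at $t_I(w)>\tau$.

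Let $\Gamma$ consist of the following comparisons:
\begin{itemize}
\item[(i)] those of $\Theta$, which mention only originals;
\item[(ii)] for each $X\mathrel{R}w$ in $\Delta$ with $w\in F$, both $X\cup(X\cap F)'\mathrel{R}w'$ and $X\cup(X\cap F)''\mathrel{R}w''$;
\item[(iii)] for each $w\in F$ and each $X\mathrel{R}u_w$ in the input of $J_w$, both $X\mathrel{R}w''$ and $X\mathrel{R}w'$.
\end{itemize}
Here primes on a set are applied to its members. For each $X\mathrel{R}y$ in $\Theta$ and each $v\in h^{-1}y$, the set $\Gamma$ contains some $X_0\mathrel{R}v$ with $X_0\subseteq h^{-1}X$. So $\Gamma$ entails $h^{-1}\Theta$.

We check that $\Pi$ satisfies $\Gamma$. The comparisons in (i), and the first ones in (ii) and (iii), hold because $\Pi$ satisfies $\Theta$ and ties duplicates with originals. The second one in (iii) follows from the first, since $w''\prec_\Pi w'$. For the second one in (ii), recall that $f$ satisfies $X\mathrel{R}w$ and that $f(w)=\tau$. If $R$ is $\strict$, then $(\dagger)$ gives an $x\in X$ with $t_I(x)<\tau$. If $R$ is $\weak$, then $(\dagger)$ gives an $x\in X$ such that either $t_I(x)\leq\tau$, or $x\in F$ and $x''$ is placed at $\tau$. In each case the comparison holds.

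By Strengthening, $\Pi$ is also the posterior for the input $\Gamma$. But the involution that exchanges $w'$ and $w''$ for all $w\in F$, and fixes the originals, preserves both the ranks and $\Gamma$. By Symmetry, $\Pi$ ties $w'$ with $w''$. This is a contradiction, so $t_I\leq f$.

\smallskip\noindent
{\bf Case 2: the general case.} Enlarge $I$ to a problem $\hat I$ by adding, for each $w$, a world $\hat w$ with the rank of $u_w$. Let $h$ send $w$ and $\hat w$ to $w$, and give $\hat I$ the input $h^{-1}\Delta$. Define $\hat f(w)=t_I(w)$ and $\hat f(\hat w)=f(w)$. The pointwise minimum of $t_I$ and $f$ satisfies $\Delta$, so $\hat f$ satisfies $h^{-1}\Delta$. The pairs $(I,w)$ and $(J_w,u_w)$ witness that $\hat f$ is a solution of $\hat I$ falling under Case 1. With Lemma \ref{l:times}(b) we obtain
\[
t_I(w)\leq t_{\hat I}(\hat w)\leq\hat f(\hat w)=f(w).
\]
This proves Lemma \ref{l:least}.

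\begin{lemma}\label{l:T}
$T$ is a timeline, and every time is obtained from $\bot$ by finitely many applications of the maps $n_q$.
\end{lemma}

\noindent By Lemma \ref{l:least}, the time of a lone world of rank $q$, with empty input, is the least time that admits $q$. This is $n_q(\bot)$. Next let $\tau=t_I(x)$. Form $J$ from $I$ by adding a world $z$ of rank $q$ and the comparison $x\strict z$. The restriction of $t_J$ solves $I$, so $t_J(z)>t_J(x)\geq\tau$, and $t_J(z)$ admits $q$. If $\sigma>\tau$ admits $q$, then $t_I$ extended by $z\mapsto\sigma$ solves $J$, so $t_J(z)\leq\sigma$. Thus $n_q(\tau)=t_J(z)$. The second claim follows from Lemmas \ref{l:timeline} and \ref{l:least}. This proves Lemma \ref{l:T}.

We now arrange $T$ as a tree. Downward closed subsets of $\Q$ are nested, so the definition of $n_q$ gives:
\begin{description}
\item[(F1)] If $\tau<\sigma<n_q(\tau)$, then $D(\sigma)\subsetneq D(n_q(\tau))$.
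\item[(F2)] If $q\leq r$, then $n_q(\tau)\leq n_r(\tau)$, with equality iff $n_q(\tau)$ admits $r$.
\end{description}
Call $\sigma$ a {\em child} of $\tau\in T\cup\{\bot\}$ if $\sigma=n_q(\tau)$ for some $q$ and $D(\sigma)\subseteq D(\tau)$. By (F1), $\tau$ is then the last element before $\sigma$ whose set includes $D(\sigma)$. So parents are unique. The {\em address} of a descendant of $\bot$ is the sequence of sets $D$ along the path leading to it, omitting $D(\bot)$.

\begin{lemma}\label{l:tree}
Every time descends from $\bot$. Distinct times have distinct addresses, and $T$ is ordered lexicographically by address.
\end{lemma}

\noindent For the first claim, by Lemma \ref{l:T} it suffices to show that $\sigma=n_q(\tau)$ descends from $\bot$ whenever $\tau$ is $\bot$ or descends from it. We use induction on the depth of $\tau$. If $D(\sigma)\subseteq D(\tau)$, then $\sigma$ is a child of $\tau$. Otherwise $\tau\neq\bot$, and we can choose $r\geq q$ in $D(\sigma)\setminus D(\tau)$. By (F2), $\sigma=n_r(\tau)$. Let $\rho$ be the parent of $\tau$. By (F1), no time in $(\rho,\tau]$ admits $r$. So $\sigma=n_r(\rho)$, and the induction hypothesis applies.

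For the other claims, note first that a time precedes its descendants. Next let $\sigma<\sigma'$ be children of the same parent. By (F1), $D(\sigma)\subsetneq D(\sigma')$. If $\delta$ descends from $\sigma$, then (F1), applied along the path, shows that every time in $[\sigma,\delta]$ has its set included in $D(\sigma)$. Hence $\delta<\sigma'$. This proves Lemma \ref{l:tree}.

\begin{lemma}\label{l:modes}
The addresses form a schedule.
\end{lemma}

\noindent An automorphism $\gamma$ of $\Q$ acts on problems by changing the ranks. It does not alter the prior state of any sum, so it preserves $\sqsubseteq$ and acts on $T$ as an order automorphism. We have $D(\gamma\tau)=\gamma D(\tau)$ and $\gamma n_q(\tau)=n_{\gamma q}(\gamma\tau)$. So the set of addresses is closed under automorphisms, and it is clearly closed under non-empty prefixes. By Lemma \ref{l:tree}, an automorphism that fixes the address of a time fixes that time.

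By (Vac), applied to a sum of two lone worlds, $n_q(\bot)$ is strictly increasing in $q$. By (F2), $D(n_q(\bot))=\overline q$. This is condition (i) of Definition \ref{d:schedule}.

We prove condition (ii) by induction on depth. Suppose that the address of $\tau$ consists of cuts, the last having endpoint $\ell$, and that (ii) holds at the proper ancestors of $\tau$ in $T$. We first claim that
\[
D(n_\ell(\tau))=\overline\ell.
\]
Let $\rho$ be the parent of the first time on the path to $\tau$ whose cut has endpoint $\ell$. Either $\rho=\bot$, or $\rho$ has a larger endpoint and mode N. In both cases, for all $r>\ell$ sufficiently near $\ell$, it has a child $\beta_r$ with cut $\overline r$. Each $\beta_r$ admits $\ell$ and, by Lemma \ref{l:tree}, follows $\tau$. Hence $\rho<n_\ell(\tau)\leq\beta_r$. By (F1), $D(n_\ell(\tau))\subseteq\overline r$ for all these $r$, and the claim follows.

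Thus $n_\ell(\tau)$ is a child of $\tau$ iff $D(\tau)=\overline\ell$. For $q>\ell$, the time $n_q(\tau)$ is not a child, since $\tau$ does not admit $q$. It remains to consider $q<\ell$. All endpoints in the address of $\tau$ are at least $\ell$. So the automorphisms that fix every $r\geq\ell$ fix $\tau$. They also carry any pair $q<q'<\ell$ to any other such pair. Hence $q\mapsto n_q(\tau)$ is either strictly increasing or constant on $\mathring\ell$.
\begin{itemize}
\item[(1)] If it is strictly increasing, then (F2) gives $D(n_q(\tau))=\overline q$ for all $q<\ell$. This is mode N.
\item[(2)] If it has the constant value $\sigma<n_\ell(\tau)$, then $\sigma$ admits every $q<\ell$ but not $\ell$. So $D(\sigma)=\mathring\ell$. This is mode M.
\item[(3)] If it has the constant value $n_\ell(\tau)$, there are no further children. This is mode S.
\end{itemize}
In each case the children of $\tau$ carry cuts, so the induction continues. This proves Lemma \ref{l:modes}.

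Let $\Sch$ be the schedule of addresses. By Lemma \ref{l:tree}, it is isomorphic to $T$ as a timeline. By Lemmas \ref{l:times}(a) and \ref{l:least}, our operator is $\circ_\Sch$.

\medskip
For uniqueness, start with a schedule $\Sch$ and apply the construction above to $\circ_\Sch$, or to its restriction to positive inputs. The least solution of a sum is the union of the least solutions of its summands. So times correspond, in order, to the slots that occur in least solutions, and $D(\tau)$ is included in the last cut of the corresponding slot.

Take any slot $\sigma=\langle c_1,\dots,c_k\rangle$. If $c_i=\overline\ell$, let $q_i=\ell$. If $c_i=\mathring\ell$, let $q_i$ be any rational below $\ell$. By the proof of Lemma \ref{l:next}, $n_{q_i}$ sends $\langle c_1,\dots,c_{i-1}\rangle$ to $\langle c_1,\dots,c_i\rangle$. So in the problem with worlds $x_i$ of rank $q_i$ and input $\{x_i\strict x_{i+1}:i<k\}$, the world $x_k$ takes the slot $\sigma$. Every slot is therefore a time. By the freedom in choosing $q_k$, its set $D$ is exactly $c_k$. Each $\langle c_1,\dots,c_i\rangle$ is then a child of $\langle c_1,\dots,c_{i-1}\rangle$ in the sense of the construction, so the address of $\sigma$ is $\sigma$. The construction thus recovers $\Sch$ from the operator. \qed

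\subsection*{Proof of Corollary \ref{c:main}}

(a) Schedules are subsets of a countable set. Conversely, for each $k\geq1$ we may independently give mode N or mode S to the constant slots $\langle\overline q,\dots,\overline q\rangle$ of length $k$, and give mode S to all other slots.

(b) This follows from the two bijections in Theorem \ref{t:main}.

(c) Fix $\kappa$ inducing $\Psi$. With the notation of Lemma \ref{l:timeline}, let $d(\Psi,\Phi)$ be the number of states $\Phi'$ with $f_{\Phi'}\leq f_\Phi$. Distinct states give distinct maps, and $f_{\Psi\circ\Delta}\leq f_\Phi$ for every model $\Phi$ of $\Delta$. So $\Psi\circ\Delta$ is the unique minimiser. \qed

\subsection*{Proof of Proposition \ref{p:negative}}

Truncating slots to their first cut is a weakly monotone operation, so it preserves comparisons of the form $X\weak Y$. It never makes a slot later, and it preserves admission. The least solution therefore uses only slots of length one. The solutions of that kind are the maps $w\mapsto\langle\overline{g(w)}\rangle$ such that $g\geq\kappa$ and $g$ satisfies $\Delta$. \qed

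\subsection*{Proof of Theorem \ref{t:sentences}}

Let $\kappa$ induce $\Psi$ and put $\ell=\kappa(A)$. The least $g\geq\kappa$ that satisfies $A\weak\neg A$ is $\max(\kappa,\ell)$. With Proposition \ref{p:negative}, this gives the formula for contraction.

Any solution $f$ for $A\strict\neg A$ has $f(x)\geq\langle\overline{\kappa(x)}\rangle$ for $x\in A$. Hence $f(A)\geq\langle\overline\ell\rangle$, and $f(y)\geq n_{\kappa(y)}(\langle\overline\ell\rangle)$ for $y\notin A$. These lower bounds themselves form a solution. By the proof of Lemma \ref{l:next}, the slot $n_q(\langle\overline\ell\rangle)$ is $\langle\overline q\rangle$ for $q>\ell$ and $\langle\overline\ell,\overline\ell\rangle$ for $q=\ell$. For $q<\ell$, it is $\langle\overline\ell,\overline q\rangle$, $\langle\overline\ell,\mathring\ell\rangle$ or $\langle\overline\ell,\overline\ell\rangle$, in modes N, M and S respectively. This gives the three formulae for revision.

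In each formula the lowest level is $\min(\preccurlyeq_\Psi,A)$. Compared with the least solution for the empty input, the $A$-worlds keep their slots and no other world moves earlier. This gives (C1), (C3) and (C4). (C2) holds in mode N, and Example \ref{e:modes} refutes it in modes M and S.

Finally, in every mode, $(\Psi\div\neg A)\ast A$ is the state displayed for S. By Section \ref{s:prelim}, the same state gives the rational closure of $\cbel{\Psi\div\neg A}\cup\{\top\Rightarrow A\}$: the first set removed is $L_i\cap A$, and the other worlds follow in the order of $\Psi\div\neg A$. So both identities hold in mode S. By Example \ref{e:modes}, both fail in modes N and M. \qed

\subsection*{Proof of Proposition \ref{p:room}}

If $\Phi$ violates some $X\weak Y$ in $\Delta^-$, then $\cbel{\Phi}$ contains $Y\strict X$, which is inconsistent with $\Delta$.

Conversely, let $\Phi$ satisfy $\Delta^-$. For every non-empty $Z$, the input $\Delta$ entails $\Tol_\Delta(Z)\weak Z$. Hence
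\[
E(Z)=\min(\preccurlyeq_\Phi,Z)\cap\Tol_\Delta(Z)
\]
is non-empty. Starting from $Z=W$, repeatedly remove $E(Z)$ to form the levels of a state $\Phi^*$. This state preserves the strict order of $\Phi$, so it satisfies $\cbel{\Phi}$. If $X\strict Y$ is in $\Delta$, no member of $Y$ is removed until some member of $X$ has been removed. So $\Phi^*$ satisfies $\Delta$ too. \qed

\subsection*{Proof of Theorem \ref{t:levi}}

Let $\kappa$ induce $\Psi$, and let $g\geq\kappa$ be the least map that satisfies $\Delta^-$. It induces $\Phi=\Psi\div\neg\Delta$. Define $E$ and $\Phi^*$ as in the preceding proof. Since $\Tol_{\cbel{\Phi}}(Z)=\min(\preccurlyeq_\Phi,Z)$, we have $E(Z)=\Tol_{\cbel{\Phi}\cup\Delta}(Z)$. So $\cbel{\Phi^*}=\CRat(\cbel{\Phi}\cup\Delta)$, and for (iLIRC$^+$) we must show that $\Psi\circ\Delta=\Phi^*$.

The state $\Phi^*$ splits each level of $\Phi$ into consecutive parts. Put $f^*(w)=(g(w),j)$ when $w$ lies in the $j$th part of its level. Then $f^*$ induces $\Phi^*$ and solves $(W,\kappa,\Delta)$ in the severe schedule. Let $f$ be the least solution, so that $f\leq f^*$. As $f$ satisfies $\Delta$, it satisfies $\Delta^-$, and so does its first coordinate. That coordinate is at least $\kappa$, hence at least $g$, and hence equal to $g$.

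Suppose that $f\neq f^*$. Among the worlds $w$ with $f(w)<f^*(w)$, choose one with $f(w)$ least. Since the two slots have the same first coordinate, $f(w)$ is a value of $f^*$. The worlds with that value under $f^*$ form $E(Z)$, where $Z=\{v:f^*(v)\geq f(w)\}$. The world $w$ is $\Phi$-minimal in $Z$. If $X\strict Y$ is in $\Delta$ and $w\in Y$, then some $x\in X$ has $f(x)<f(w)$. By the choice of $w$ we have $f^*(x)=f(x)$, so $x\notin Z$. Thus $w\in E(Z)$, which means that $f^*(w)=f(w)$. This contradiction establishes (iLIRC$^+$).

By (Succ), $\Phi$ satisfies $\Delta^-$. By (Vac) and (Cum), $\Phi\div\neg\Delta=\Phi=\Psi\div\neg\Delta$. Applying (iLIRC$^+$) to both $\Phi$ and $\Psi$ gives $\Phi\circ\Delta=\Psi\circ\Delta$, which is (NLI$^+$). \qed

\subsection*{Proof of Theorem \ref{t:reduce}}

By Theorem \ref{t:levi}, (e) implies (b) and (d). Clearly (d) implies (c). Each of (b) and (c) implies (a): take $\Psi_\Delta=\Psi\div\neg\Delta$ and use Proposition \ref{p:room}. It remains to derive (e) from (a).

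By Theorem \ref{t:main}, $\circ$ is given by a schedule. Suppose that it is not the severe one. Then some constant slot $\langle\overline q,\dots,\overline q\rangle$ has mode N or M, since otherwise there would be no other slots. By closure under automorphisms we may take $q=1$. Call this slot $\sigma$, and let $k$ be its length. Put
\[
W=\{a_1,\dots,a_k,y,z\},\qquad \Delta=\{a_i\strict a_{i+1}:i<k\}\cup\{a_k\strict y,\ a_k\strict z\}.
\]
Let $\Psi$ be induced by giving rank $0$ to $y$ and rank $1$ to all other worlds. Let $\Phi$ be flat.

In the least solution for $\Psi$, the world $a_k$ takes $\sigma$, the world $z$ takes $\sigma\overline1$, and $y$ takes $\sigma\overline0$ or $\sigma\mathring1$. So $y\prec z$ in $\Psi\circ\Delta$. By Symmetry, $y\sim z$ in $\Phi\circ\Delta$.

The constant map $1$ satisfies every negative input. By Proposition \ref{p:negative}, a negative input therefore leaves $\Phi$ unchanged, and takes $\Psi$ either to itself or to $\Phi$. But $\cbel{\Psi}$ contains $y\strict a_k$, which is inconsistent with $\Delta$. So conditions (i) and (ii) of Definition \ref{d:reducible} force $\Psi_\Delta=\Phi=\Phi_\Delta$. Since $\Psi\circ\Delta\neq\Phi\circ\Delta$, condition (iii) fails. \qed

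\end{document}
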